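# A short convergence proof for the inertial projected Dai–Yuan method for convex constrained monotone equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Ibrahim, Kumam, Abubakar and Abubakar (J. Inequal. Appl. 2021:189) introduced an inertial derivative-free projection method for convex constrained monotone equations and stated its global convergence. This article gives a short, self-contained proof of that theorem, with the original inertial rule and the full range of parameters. If a solution exists and the mapping is continuous and monotone on $\mathbb R^n$, then every infinite sequence generated by the method converges to a solution. The proof rests on one nonincreasing quantity and one application of uniform continuity. It needs no Lipschitz constant and no auxiliary lemma on sequences, and it avoids a summability claim that the original argument does not justify. An example shows that monotonicity on the constraint set alone is insufficient.

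**Keywords:** Monotone equations; Inertial algorithm; Derivative-free method; Projection method; Lyapunov function

## 1 Introduction

This paper concerns the problem

$$\text{find } x\in\mathcal C \text{ such that } h(x)=0, \tag{1}$$

where $\mathcal C\subset\mathbb R^n$ is nonempty, closed and convex, and $h:\mathbb R^n\to\mathbb R^n$ is continuous and monotone. Such systems arise in equilibrium models and compressive sensing; see [1] and its references.

For large $n$, methods that use only values of $h$ are attractive. Many of them follow Solodov and Svaiter [2]: a line search finds a hyperplane separating the current point from the solutions, and the point is projected onto it. Liu and Feng [3] combined this scheme with a direction of Dai–Yuan type. Later work includes unified analyses [4, 5] and convergence proofs without Lipschitz continuity [6–8].

Inertial methods, which go back to Polyak [9], start each iteration from an extrapolated point

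$$w_k=x_k+\theta_k(x_k-x_{k-1}). \tag{2}$$

Ibrahim et al. [1] added this step to the method of [3] and called the result the inertial projected Dai–Yuan (IPDY) algorithm. They pose (1) for a monotone, Lipschitz continuous mapping on $\mathbb R^n$. Their main result [1, Theorem 4.7] says that, if a solution exists, then $\liminf_k\|h(x_k)\|=0$ and $\{x_k\}$ converges to a solution.

Their proof uses the first of the two conditions

$$\sum_k\theta_k\|x_k-x_{k-1}\|<\infty,\qquad \sum_k\theta_k\|x_k-x_{k-1}\|^2<\infty, \tag{3}$$

whereas their rule for $\theta_k$ supplies only the second (see Example 5.1). A complete proof can be assembled from two known arguments. The lemma of Alvarez and Attouch [10], restated in [11, Lemma A.1], shows under the second condition that the distance to each solution converges. One then shows that the step sizes would tend to zero if the residuals stayed away from zero, extracts limits of points and directions, and passes to the limit in the last rejected line search test. This second argument appears in [7, Theorem 4.1] and [8, Theorem 1]. Together with a separate proof that the line search terminates, this is the simplest existing route known to us.

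It raises a question: *can the convergence of IPDY be proved directly, without first showing that the distances converge and without analysing rejected steps?*

We show that it can, by two observations.

- An explicit nonincreasing quantity $E_k$ lies between $(1-\theta)\|x_k-p\|^2$ and $\|x_k-p\|^2+4/k$, where $p$ is a solution and $\theta<1$ bounds the $\theta_k$. This gives boundedness, vanishing steps, and the passage from a subsequence to the whole sequence.
- On a bounded set of points and uniformly descending directions, one trial step passes the line search test everywhere. This gives both termination of the line search and the lower bound on the step sizes.

Several ingredients are borrowed. The descent identity comes from [1, 3], and the hyperplane estimate from [2]. The use of identity (5) and of positive parts of increments is due to Alvarez and Attouch [10], and $E_k$ is a Lyapunov form of their argument. Inertial projections onto separating half-spaces are also studied in [12]. Uniform continuity is a classical tool for Armijo-type searches, and hypotheses weaker than Lipschitz continuity and monotonicity are already used for related methods [6]. Our contribution is the shorter proof. Our comparison is with the arguments of [1, 7, 8, 10]; we have not examined the proofs in [4–6].

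Section 2 records two elementary facts, and Section 3 states the algorithm and the assumptions. Section 4 contains the proof. Section 5 gives two examples, which the proof does not use, and Section 6 concludes.

## 2 Preliminaries

We write $\mathbf{SOL}(h,\mathcal C)$ for the solution set of (1) and $\|\cdot\|$ for the Euclidean norm.

**Definition 2.1** The mapping $h$ is *monotone on* $D\subset\mathbb R^n$ if $(h(x)-h(z))^T(x-z)\ge0$ for all $x,z\in D$.

**Definition 2.2** The *projection* $P_{\mathcal C}(x)$ is the point of $\mathcal C$ nearest to $x$.

**Lemma 2.3** *For $x,z\in\mathbb R^n$, $p\in\mathcal C$ and $s\in\mathbb R$,*

$$\|P_{\mathcal C}(x)-p\|\le\|x-p\|, \tag{4}$$

$$\|x+s(x-z)\|^2=\|x\|^2+s\big(\|x\|^2-\|z\|^2\big)+s(1+s)\|x-z\|^2. \tag{5}$$

*Proof* The point $q=P_{\mathcal C}(x)$ is nearest to $x$ on the segment $[q,p]$, so $(x-q)^T(q-p)\ge0$. This gives (4). Expanding both sides gives (5). □

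## 3 The method

The following is Algorithm 1 of [1], with $Tol=0$ also allowed. To state its line search, put

$$\Phi(\alpha,w,d):=-h(w+\alpha d)^Td-\sigma\alpha\|h(w+\alpha d)\|\,\|d\|^2. \tag{6}$$

**Algorithm 1** (IPDY [1])

**(S.0)** Fix $x_0,x_1\in\mathcal C$, $Tol\in[0,1)$, $a\in(0,1]$, $r\in(0,1)$, $\theta\in[0,1)$ and $\sigma,c_0>0$. Start with $k=1$.

**(S.1)** Define $w_k$ by (2), using any $\theta_k$ such that

$$0\le\theta_k\le\theta,\qquad \theta_k\|x_k-x_{k-1}\|^2\le 1/k^2. \tag{7}$$

**(S.2)** Put $g_k=h(w_k)$, and stop if $\|g_k\|\le Tol$. Let $d_1=-g_1$ and, for $k>1$,

$$d_k=-c_0g_k-\frac{g_k^Td_{k-1}}{d_{k-1}^Ty_{k-1}}\,g_k+\frac{\|g_k\|^2}{d_{k-1}^Ty_{k-1}}\,d_{k-1}, \tag{8}$$

where

$$v_{k-1}=g_k-g_{k-1},\qquad y_{k-1}=v_{k-1}+\Big(1+\max\Big\{0,-\frac{d_{k-1}^Tv_{k-1}}{\|d_{k-1}\|^2}\Big\}\Big)d_{k-1}.$$

**(S.3)** Let $\alpha_k$ be the largest $\alpha\in\{a,ar,ar^2,\dots\}$ with $\Phi(\alpha,w_k,d_k)\ge0$. Put $z_k=w_k+\alpha_kd_k$.

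**(S.4)** Stop if $z_k\in\mathcal C$ and $\|h(z_k)\|\le Tol$. Otherwise put

$$x_{k+1}=P_{\mathcal C}\big(w_k-\lambda_kh(z_k)\big),\qquad \lambda_k=\frac{h(z_k)^T(w_k-z_k)}{\|h(z_k)\|^2}. \tag{9}$$

**(S.5)** Increase $k$ by one and go to (S.1).

**Remark 3.1** As in [1], the convergence theorem concerns an infinite sequence generated by (9). For such a sequence, $g_k\ne0$ and $h(z_k)\ne0$ for all $k$. Moreover $x_k\in\mathcal C$, and (7) together with $\theta_k^2\le\theta_k$ gives

$$\|w_k-x_k\|\le 1/k. \tag{10}$$

**Assumption 1**

(A1) $\mathbf{SOL}(h,\mathcal C)\neq\emptyset$.

(A2) $h(z)^T(z-p)\ge0$ for all $z\in\mathbb R^n$ and $p\in\mathbf{SOL}(h,\mathcal C)$.

(A3) $h$ is continuous on $\mathbb R^n$.

**Remark 3.2** Monotonicity on $\mathbb R^n$ implies (A2), because $h(p)=0$. Hence Assumption 1 covers every solvable problem of the form posed in [1, Eq. (1)]. The later list of assumptions in [1] says "on $\mathcal C$", but the proof there applies those assumptions at $w_k$ and $z_k$, which may lie outside $\mathcal C$. They must be read together with the standing hypothesis on $\mathbb R^n$, since otherwise the theorem is false (Example 5.2).

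## 4 Convergence result

Assumption 1 is in force throughout this section. Three lemmas treat the direction, the line search and the update.

**Lemma 4.1** *Let $c=\min\{1,c_0\}$. The directions are well defined and satisfy*

$$g_k^Td_k\le-c\|g_k\|^2,\qquad \|d_k\|\ge c\|g_k\|\qquad(k\ge1), \tag{11}$$

$$\|d_k\|\le c_0\|g_k\|+2\|g_k\|^2/\|d_{k-1}\|\qquad(k>1). \tag{12}$$

*Proof* For $k=1$, (11) is clear. If it holds for $k-1$, then $d_{k-1}\neq0$ and

$$d_{k-1}^Ty_{k-1}=\|d_{k-1}\|^2+\max\{d_{k-1}^Tv_{k-1},0\}\ge\|d_{k-1}\|^2>0.$$

So each of the last two terms of (8) has norm at most $\|g_k\|^2/\|d_{k-1}\|$, which gives (12). Their inner products with $g_k$ cancel, so $g_k^Td_k=-c_0\|g_k\|^2$. The Cauchy–Schwarz inequality completes (11). □

**Lemma 4.2** *Let $B\subset\mathbb R^n\times\mathbb R^n$ be bounded, and suppose that $h(w)^Td\le-\eta<0$ for all $(w,d)\in B$. Then there is an integer $i\ge0$ such that $\Phi(ar^i,w,d)>0$ for all $(w,d)\in B$.*

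*Proof* We have $\Phi(0,w,d)\ge\eta$ on $B$, and $\Phi$ is uniformly continuous on the compact set $[0,a]\times\overline B$. So every sufficiently large $i$ works. □

Taking $B=\{(w_k,d_k)\}$ shows that (S.3) is well defined.

**Lemma 4.3** *Let $\{x_k\}$ be an infinite sequence generated by Algorithm 1, and let $p\in\mathbf{SOL}(h,\mathcal C)$. Put $\varphi_k=\|x_k-p\|^2$ and, for $k\ge1$,*

$$u_k=\max\{\varphi_k-\varphi_{k-1},0\},\qquad E_k(p)=(1-\theta)\varphi_k+\theta u_k+\frac4k.$$

*Then*

$$(1-\theta)\|x_k-p\|^2\le E_k(p)\le\|x_k-p\|^2+4/k, \tag{13}$$

$$E_{k+1}(p)\le E_k(p)-(1-\theta)\sigma^2\|\alpha_kd_k\|^4. \tag{14}$$

*Proof* Since $0\le u_k\le\varphi_k$, we have (13).

Write $e_k=\sigma^2\|\alpha_kd_k\|^4$. The line search test and (A2) give, respectively,

$$\lambda_k\|h(z_k)\|\ge\sigma\|\alpha_kd_k\|^2,\qquad h(z_k)^T(w_k-p)\ge h(z_k)^T(w_k-z_k)=\lambda_k\|h(z_k)\|^2.$$

In particular $\lambda_k\ge0$, and (4) yields

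$$\varphi_{k+1}\le\|w_k-p-\lambda_kh(z_k)\|^2\le\|w_k-p\|^2-\lambda_k^2\|h(z_k)\|^2\le\|w_k-p\|^2-e_k.$$

Put $b_k=\theta u_k+2/k^2$. By (5) and (7),

$$\|w_k-p\|^2=\varphi_k+\theta_k(\varphi_k-\varphi_{k-1})+\theta_k(1+\theta_k)\|x_k-x_{k-1}\|^2\le\varphi_k+b_k.$$

Thus $\varphi_{k+1}-\varphi_k\le b_k-e_k$. As $b_k,e_k\ge0$, we also have $u_{k+1}\le b_k$. Therefore

$$
\begin{aligned}
E_{k+1}(p)-E_k(p)&\le(1-\theta)(b_k-e_k)+\theta(b_k-u_k)-\frac4{k(k+1)}\\
&=-(1-\theta)e_k+\frac2{k^2}-\frac4{k(k+1)}\;\le\;-(1-\theta)e_k. \qquad\square
\end{aligned}
$$

**Theorem 4.4** *Suppose that Assumption 1 holds, as it does when (1) is solvable and $h$ is continuous and monotone on $\mathbb R^n$. Then every infinite sequence $\{x_k\}$ generated by Algorithm 1 converges to a solution of (1), and*

$$\lim_{k\to\infty}\|h(x_k)\|=0.$$

*Proof* Fix a solution $p$. The sequence $E_k(p)$ is nonnegative and nonincreasing. Hence $\{x_k\}$ is bounded by (13), and $\alpha_kd_k\to0$ by (14). By (10) and continuity, $\{w_k\}$ and $\{g_k\}$ are bounded too.

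Suppose that $\varepsilon:=\inf_k\|g_k\|>0$. Then (11) gives $g_k^Td_k\le-c\varepsilon^2$ and $\|d_k\|\ge c\varepsilon$, so $\{d_k\}$ is bounded by (12). Lemma 4.2, applied to $B=\{(w_k,d_k):k\ge1\}$, provides a trial step $ar^i$ that passes the test at every iteration. Hence $\|\alpha_kd_k\|\ge ar^ic\varepsilon$ for all $k$, contradicting $\alpha_kd_k\to0$.

So $\inf_k\|g_k\|=0$. Since no $g_k$ vanishes, there is a subsequence along which $g_k\to0$ and $w_k$ converges, say to $x^*$. Then $h(x^*)=0$. By (10), $x_k\to x^*$ along the same subsequence, so $x^*\in\mathcal C$ and $x^*$ is a solution.

Now apply Lemma 4.3 with $p=x^*$. By (13), the nonincreasing sequence $E_k(x^*)$ tends to $0$ along the subsequence, and therefore tends to $0$. Thus

$$(1-\theta)\|x_k-x^*\|^2\le E_k(x^*)\to0,$$

and $h(x_k)\to0$ by continuity. □

**Remark 4.5** The proof shows that no run with $Tol>0$ is infinite. As in [1], formula (9) is undefined if $h(z_k)=0$ and $z_k\notin\mathcal C$. Requiring $\Phi>0$ in (S.3) excludes this event. Since Lemma 4.2 gives a strict inequality, the proof also covers that variant without change.

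## 5 Examples

The first example explains why the first condition in (3) was avoided.

**Example 5.1** Let $n=1$, $x_k=\sum_{j=1}^k(-1)^j/j$ and $\theta_k=\theta\in(0,1)$. Then $\{x_k\}$ converges and (7) holds, but

$$\sum_k\theta_k|x_k-x_{k-1}|=\theta\sum_k 1/k=\infty.$$

We do not claim that this sequence is a run of Algorithm 1. It shows that the first condition in (3) does not follow from (7), which is the inference made in the proof of [1, Lemma 4.5].

The second example shows that a monotonicity-type hypothesis is needed outside $\mathcal C$.

**Example 5.2** Let $n=1$, $\mathcal C=[-1,1]$ and $h(x)=4\sin(\pi x/2)$. This mapping is Lipschitz continuous on $\mathbb R$ and monotone on $\mathcal C$, and $\mathbf{SOL}(h,\mathcal C)=\{0\}$. Take $x_0=x_1=1$, $a=c_0=1$, $0<\sigma\le1/4$ and the admissible choice $\theta_k=0$.

In dimension one the last two terms of (8) cancel, so $d_k=-h(x_k)$. If $x_k=1$, then $d_k=-4$. Since $h(-3)=4$,

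$$\Phi(1,1,-4)=16-64\sigma\ge0.$$

Hence $\alpha_k=1$, $z_k=-3$, $\lambda_k=1$ and $x_{k+1}=P_{\mathcal C}(-3)=-1$. Because $h$ is odd, $x_k=-1$ leads in the same way to $x_{k+1}=1$. The iterates alternate forever, and $|h(x_k)|=4$ for all $k$.

## 6 Conclusion

The convergence theorem for IPDY follows from one decreasing quantity and the uniform continuity of the line search test. The proof keeps the original inertial rule and allows every $\theta\in[0,1)$. It requires only a solution, continuity on $\mathbb R^n$ and condition (A2). The direction formula enters only through (11) and (12), so the same proof applies to any directions satisfying those bounds.

## References

1. Ibrahim, A.H., Kumam, P., Abubakar, A.B., Abubakar, J.: A method with inertial extrapolation step for convex constrained monotone equations. J. Inequal. Appl. **2021**, 189 (2021)
2. Solodov, M.V., Svaiter, B.F.: A globally convergent inexact Newton method for systems of monotone equations. In: Fukushima, M., Qi, L. (eds.) Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, pp. 355–369. Kluwer, Dordrecht (1998)
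3. Liu, J., Feng, Y.: A derivative-free iterative method for nonlinear monotone equations with convex constraints. Numer. Algorithms **82**(1), 245–262 (2019)
4. Ou, Y., Li, L.: A unified convergence analysis of the derivative-free projection-based method for constrained nonlinear monotone equations. Numer. Algorithms **93**(4) (2023)
5. A unified derivative-free projection framework for convex-constrained nonlinear equations. J. Optim. Theory Appl. **208**(1), Article 11
6. Jian, J., Yin, J., Tang, C., Han, D.: A family of inertial derivative-free projection methods for constrained nonlinear pseudo-monotone equations with applications. Comput. Appl. Math. **41**, 309 (2022)
7. Jin, J., Wang, H., Deng, K.: Anderson acceleration of derivative-free projection methods for constrained monotone nonlinear equations. arXiv:2403.14924 (2024)
8. Hamiss, K., Alshahrani, M., Syed, M.N.: Spectral conjugate gradient projection methods for large-scale monotone equations without Lipschitz continuity. arXiv:2605.15570 (2026)
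9. Polyak, B.T.: Some methods of speeding up the convergence of iteration methods. USSR Comput. Math. Math. Phys. **4**(5), 1–17 (1964)
10. Alvarez, F., Attouch, H.: An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. Set-Valued Anal. **9**, 3–11 (2001)
11. Alves, M.M., Geremia, M.: A relative-error inexact ADMM splitting algorithm for convex optimization with inertial effects. arXiv:2409.10311 (2024)
12. Alves, M.M., Geremia, M., Marcavillaca, R.T.: A relative-error inertial-relaxed inexact projective splitting algorithm. arXiv:2002.07878 (2020)
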